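# Identical Basins or Vanishing Overlap: Equilibrium Selection Under Payoff Comparison Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Golman and Page showed that best response and replicator dynamics can reach different equilibria of a symmetric matrix game from all but an arbitrarily small fraction of initial states. We extend this from one pair of rules to any finite number of rules from an infinite-dimensional class. Under these *comparison rules*, which include replicator and Smith dynamics, agents switch only to better actions, at rates governed by a power of the payoff gain and subject to Lipschitz and invariance conditions. Two comparison rules either have the same interior orbits in every game, or have basins with vanishing overlap in games of one fixed size. More generally, take any finite list of pairwise inequivalent comparison rules, together with best response and Brown–von Neumann–Nash dynamics. For every $\epsilon>0$ there is a single game in which each rule converges to a strict equilibrium of its own from every state with all shares at least $\epsilon$. The number of actions does not depend on $\epsilon$. Three actions suffice for any two of these rules if one of them is best response or Brown–von Neumann–Nash dynamics.

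KEYWORDS: Basins of attraction, best response dynamics, equilibrium selection, learning, replicator dynamics, revision protocol, Smith dynamics.

JEL classification code: C73

## 1 Background

When a game has several strict equilibria, local stability does not say which one a population will reach. That depends on the basins of attraction, and the basins depend on the learning rule. Golman and Page (2010) showed how strong this dependence can be. For every $\epsilon>0$ they gave a symmetric three-by-three game in which best response and replicator dynamics have the same outcome on less than a fraction $\epsilon$ of the simplex. They extended the example to any pair consisting of a one-sided payoff positive dynamic and a threshold dynamic.

Later work has stayed with particular rules. Golman (2011) found games in which a mixture of replicator and imitate-the-best dynamics almost always reaches an equilibrium that its two components almost never reach. Castro (2018) gave conditions under which the replicator and best response basins must overlap, and a further three-by-three family in which the overlap at an equilibrium vanishes. Each of these separations involves a rule that treats actions with different payoffs alike, as best response does with all inferior actions. One might therefore expect rules that respond to payoffs in similar, graded ways to have similar basins.

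We show that this expectation is false throughout the class of *comparison rules*. Under such a rule, agents switch only to better actions, at rates bounded above and below in terms of a power of the payoff gain. The rates also satisfy a Lipschitz condition, and they ignore action names, common shifts in payoffs and unused actions. Call two comparison rules equivalent if they always move an interior state in the same direction. Our results are as follows.

1. Any finite number of pairwise inequivalent comparison rules can be sent to distinct strict equilibria of one symmetric matrix game, from every state with all shares at least $\epsilon$. The size of the game depends only on the rules (Theorem 1).
2. For two comparison rules, inequivalence is therefore necessary and sufficient for vanishing overlap to be possible (Corollary 1). A difference in direction at a single interior state and payoff vector is enough, however small it is.
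3. Best response and Brown–von Neumann–Nash (BNN) dynamics can be added to the list at the cost of three more actions. A pair that includes either of them needs only three actions in all (Theorem 2). This contains Theorem 1 of Golman and Page.

For example, one game with fourteen actions sends replicator, Smith, best response and BNN dynamics to four different strict equilibria from nearly every initial state.

The main step is a funnel. By adding actions to a game, we steer nearly the whole simplex into a small neighborhood of a prescribed state, under all the given comparison rules at once. The added actions then die out. A disagreement between rules at one initial state thus becomes a disagreement at nearly all of them.

Several ingredients come from earlier work. Parasitic actions, and the argument that best response preserves the ratios among inferior actions, appear in Golman and Page (2010). The description of rules by switching rates follows Sandholm (2010). Separation of time scales is a classical device (Tikhonov, 1952). Kim and Wong (2010) add dominated actions to a coordination game to change its stochastically stable equilibrium, and Bergin and Lipman (1996) show that stochastic selection depends on how mutations are specified. Hofbauer and Sandholm (2011) build games in which dominated actions survive, for every rule in an axiomatic class. To our knowledge, the funnel and the separation of arbitrary inequivalent comparison rules are new.

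Section 2 defines the rules. Section 3 proves the separation theorem for comparison rules, and Section 4 adds best response and BNN dynamics. Section 5 discusses the limits of the results.

## 2 The Learning Rules

For a finite action set $S$, let $\Delta(S)$ be the simplex of population states, and let
$$\Delta_\epsilon(S)=\{x\in\Delta(S): x_i\ge\epsilon\text{ for all }i\}.$$
This set omits at most a fraction $|S|^2\epsilon$ of the simplex. If $S\subset N$, we regard $\Delta(S)$ as a face of $\Delta(N)$.

A *game* is a square matrix $A$, played in a single population with payoffs $\pi=Ax$. Since shares sum to one, any payoffs that are affine in $x$ define a game. An action $s$ is a *strict equilibrium* if $A_{ss}>A_{js}$ for all $j\ne s$, and we identify it with its vertex. Norms of vectors and matrices are largest absolute entries, and $[t]_+=\max(t,0)$.

Suppose that, on each finite action set, agents switch from $i$ to $j$ at rate $\rho_{ij}(x,\pi)$. The state then moves according to
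$$\dot x_i=V_i(x,\pi)=\sum_{j\neq i}\big(x_j\rho_{ji}(x,\pi)-x_i\rho_{ij}(x,\pi)\big).$$

**Definition** The rates form a *comparison rule* if there is an exponent $p\ge1$, and for each action set there are constants $0<c\le C$, such that:

- **(C1)** $c\,x_j[\pi_j-\pi_i]_+^p\le\rho_{ij}(x,\pi)\le C[\pi_j-\pi_i]_+^p$.
- **(C2)** $|\rho_{ij}(x,\pi)-\rho_{ij}(x',\pi')|\le CR^{p-1}\big(R\|x-x'\|+\|\pi-\pi'\|\big)$, where $R=\max(1,\|\pi\|,\|\pi'\|)$.
- **(C3)** The rate $\rho_{ij}$ is unaffected by renaming the actions, by adding a constant to all payoffs, and by deleting an action other than $i,j$ whose share is zero.

The lower bound in (C1) is the rate of an agent who learns of $j$ only by meeting someone who plays it. The upper bound is the rate of an agent who knows the whole list of actions. Between these bounds, the rate may depend on the entire state and on the payoffs of all actions in use.

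By (C1), at an interior state with nonconstant payoffs,
$$\pi\cdot V(x,\pi)=\sum_{i\neq j}x_i\rho_{ij}(\pi_j-\pi_i)>0.\tag{1}$$
Near a strict equilibrium $s$, that action is the unique best response by a fixed margin, so $x_s$ increases to one. Basins of strict equilibria are therefore open.

**Definition** Two comparison rules are *equivalent* if their velocities $V(x,\pi)$ are positive multiples of each other for every action set, every interior $x$ and every $\pi$. They *differ on $n$ actions* if this fails for some action set with at most $n$ elements.

Two further rules appear in Section 4. Best response dynamics (Gilboa and Matsui, 1991) are $\dot x\in \mathrm{BR}(x)-x$, where $\mathrm{BR}(x)$ is the set of mixed best responses. With $\bar\pi=x\cdot\pi$, BNN dynamics (Brown and von Neumann, 1950) are
$$\dot x_i=[\pi_i-\bar\pi]_+-x_i\sum_j[\pi_j-\bar\pi]_+ .$$

### 2.1 An Example

Let $\phi$ vanish on $(-\infty,0]$ and be continuously differentiable on $(0,\infty)$. Suppose that $\phi(t)/t^p$ lies between two positive constants and that $\phi'(t)/t^{p-1}$ is bounded for $t>0$. For $\lambda\in[0,1]$, the rates
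$$\rho_{ij}=\big(\lambda+(1-\lambda)x_j\big)\,\phi(\pi_j-\pi_i)\tag{2}$$
form a comparison rule. With $\phi(t)=[t]_+$, the case $\lambda=0$ gives replicator dynamics (Taylor and Jonker, 1978; Schlag, 1998), and $\lambda=1$ gives the dynamics of Smith (1984).

Two rules of the form (2) differ on three actions unless they have the same $\lambda$ and proportional $\phi$. To see this, first take $\pi=(0,1,1)$ and $x_2\ne x_3$. The ratio
$$\frac{V_2}{V_3}=\frac{\lambda+(1-\lambda)x_2}{\lambda+(1-\lambda)x_3}$$
determines $\lambda$. Next take $\pi=(0,t-s,t)$ with $0<s<t$, and $x=(\delta,h\delta,1-\delta-h\delta)$. As $\delta\to0$,
$$-\frac{V_3}{V_1}\to\frac{\phi(t)+h\phi(s)}{\phi(t)+\lambda\phi(t-s)}.$$
This affine function of $h$ determines $\phi(s)/\phi(t)$.

## 3 Results

We begin with the elementary half of the dichotomy.

**Proposition 1** *In every game, equivalent comparison rules have the same forward orbit from each interior state.*

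**Proof** By (C1), shares decay at most exponentially, so interior solutions stay interior. The two vector fields are Lipschitz and have the same interior zeros. Elsewhere in the interior they differ by a continuous positive factor, so their solutions differ by a change of time. ∎

**Definition** A finite list of rules is *separable on $S$* if, for every $\epsilon>0$, there is a game on $S$ with distinct strict equilibria, one for each rule, such that each rule converges to its own equilibrium from every state in $\Delta_\epsilon(S)$.

**Theorem 1** *Suppose that every two of $k$ given comparison rules differ on $n$ actions. Then the $k$ rules are separable on a set of at most $(n+2)2^k-2n-3$ actions. In particular, every finite list of pairwise inequivalent comparison rules is separable.*

For two rules the bound is $2n+5$. Eleven actions therefore separate any two inequivalent rules of the form (2).

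The proof uses three lemmas. The first allows a fast game to be played out before a slow one begins. The second separates the rules from one initial state. The third steers all of $\Delta_\epsilon$ close to that state.

Fix the constants $p,c,C$ of a rule on a given action set. An *admissible path* of a game $A$ is a Lipschitz curve $x(t)$, $t\ge0$, in the simplex such that, for almost every $t$,
$$\dot x_i=\sum_{j\neq i}(f_{ji}-f_{ij}),\qquad c\,x_ix_j[\pi_j-\pi_i]_+^p\le f_{ij}\le C\,x_i[\pi_j-\pi_i]_+^p.\tag{3}$$
Here $\pi=Ax$, and the *flows* $f_{ij}(t)$ are measurable. Every solution of the rule is admissible.

A set $S\subset N$ is a *plateau* of a game on $N$ if, at every state in $\Delta(S)$, all actions in $S$ earn the same payoff and all other actions earn strictly less. For $x\in\Delta(N)$, write $\xi$ for the total share outside $S$. When $\xi<1$, write $\tilde x\in\Delta(S)$ for the normalized restriction of $x$ to $S$. A path *approaches* a set if its distance from that set tends to zero.

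**Lemma 1** *Let $A$ and $G$ be games on $N$, let $S$ be a plateau of $A$, and let $G_S$ be the restriction of $G$ to $S$. Fix a comparison rule, a strict equilibrium $s$ of $G_S$, and a compact set $K\subset\Delta(S)$ in its basin.*

*(a) There is $\delta>0$ such that, for all large $\Lambda$, action $s$ is a strict equilibrium of $\Lambda A+G$ whose basin contains every $x$ with $\xi\le\delta$ and $\tilde x\in K$.*

*(b) If every admissible path of $A$ starting in $\Delta_\epsilon(N)$ approaches $K$, then for all large $\Lambda$ this basin contains $\Delta_\epsilon(N)$.*

**Proof** (a) Implied constants do not depend on $\Lambda$ or $\delta$. There is $a>0$ such that, when $\xi$ is small and $\Lambda$ is large, every action in $S$ beats every outside action by at least $a\Lambda$. So a solution starting with $\xi\le\delta$ satisfies
$$\dot\xi\le-\tfrac c2(a\Lambda)^p\xi,\qquad\int_0^\infty\Lambda^p\xi\,dt=O(\delta).\tag{4}$$
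By (C2), the vector field of $\Lambda A+G$ has Lipschitz constant $O(\Lambda^p)$. By (C1) and (C3), it agrees on $\Delta(S)$ with the vector field of $G_S$. Hence
$$\frac{d\tilde x}{dt}=V(\tilde x,G_S\tilde x)+O(\Lambda^p\xi).\tag{5}$$

Choose $b\in(0,1/6)$ such that $s$ is the unique best response in $G_S$ whenever its share is at least $1-3b$. By compactness there is $T\ge1$ such that every solution of $G_S$ from $K$ has $x_s(T)>1-b$. For small $\delta$, (4), (5) and Gronwall's inequality then give $x_s(T)>1-3b$ in the game $\Lambda A+G$.

By (4), $\sup_{t\ge T}\Lambda\xi(t)\to0$ as $\Lambda\to\infty$. So after time $T$, action $s$ is the unique best response by a fixed margin as long as $x_s\ge1-3b$. It follows that $x_s$ increases to one. Strictness of $s$ for large $\Lambda$ is immediate from the plateau property.

(b) Apply (a) to a compact neighborhood of $K$ in $\Delta(S)$. This gives an open set $\mathcal U\supset K$ in $\Delta(N)$ that lies in the basin for all large $\Lambda$.

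Suppose that, along a sequence $\Lambda\to\infty$, some solution from $\Delta_\epsilon(N)$ never enters $\mathcal U$. Measured in time units $\Lambda^{-p}$, these solutions are admissible paths of $A+G/\Lambda$, and their flows are uniformly bounded. Along a subsequence, the paths converge locally uniformly and the flows converge weak-*. The relations (3) pass to the limit. We obtain an admissible path of $A$ from $\Delta_\epsilon(N)$ that never enters $\mathcal U$, a contradiction. ∎

The next lemma turns a difference in velocity into a difference in outcome.

**Lemma 2** *Consider finitely many comparison rules. Let $x^\circ$ be interior in $\Delta(F)$, and let $\pi^\circ,w\in\mathbb R^F$ satisfy $w\cdot V(x^\circ,\pi^\circ)\ne0$ for each rule, with both signs occurring. Suppose the rules with positive sign are separable on $S_+$ and those with negative sign on $S_-$, where $F,S_+,S_-$ are disjoint. Then there are a game on $F\cup S_+\cup S_-$ and an interior state $x^*$ from which the rules converge to distinct strict equilibria.*

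**Proof** Scale $w$ so that $|w\cdot V(x^\circ,\pi^\circ)|\ge2$ for each rule, and put $W=\|w\|$. Shift $\pi^\circ$ so that its entries lie in an interval $(0,\Pi]$. Using the constants for the action set $F\cup S_+\cup S_-$, choose $\gamma>0$ with $2C|F|\Pi^p\gamma\le1$ for each rule.

Let $\iota\in(0,1/4)$ satisfy $\gamma/\iota\ge2W$. Extend $w$, and define $x^*,\pi^*,d$, by the following table.

| | on $F$ | on $S_+$ | on $S_-$ |
|---|---|---|---|
| $x^*$ | $(1-2\iota)x^\circ$ | $\iota/\lvert S_+\rvert$ | $\iota/\lvert S_-\rvert$ |
| $\pi^*$ | $\pi^\circ$ | $0$ | $0$ |
| $w$ | $w$ | $\gamma/\iota$ | $-\gamma/\iota$ |
| $d$ | $0$ | $1$ | $-1$ |

The construction is symmetric in the two signs, so we treat a rule with positive sign. We first claim that, for small $\iota$,
$$w\cdot V(x^*,\pi^*+\sigma d)>0\quad\text{for all }\sigma\ge0.\tag{6}$$
Write $w\cdot V=\sum f_{ij}(w_j-w_i)$ and sort the flows.

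- Nothing flows into $S_-$, and flows out of $S_-$ contribute nonnegatively.
- Flows from $S_+$ to $F$ total at most $C|F|\Pi^p\iota$, so they contribute at least $-1$.
- Flows from $F$ to $S_+$ contribute at least $c\gamma[\sigma-\Pi]_+^p/4$.
- Flows within $F$ contribute at least $-2WC|F|\Pi^p$.

Thus (6) holds for $\sigma\ge\sigma_0$, with $\sigma_0$ independent of $\iota$. As $\iota\to0$, conditions (C2) and (C3) show that the contribution from within $F$ tends to $w\cdot V(x^\circ,\pi^\circ)\ge2$, uniformly for $\sigma\in[0,\sigma_0]$. This proves (6). Fix an $\iota$ that works for all the rules.

Define $A$ by $Ax=\big(w\cdot(x-x^*)\big)d$. Both $S_+$ and $S_-$ are plateaus of $A$. Put $\epsilon'=\iota/(2|S_+|+2|S_-|)$, and let $H_\pm$ be games on $S_\pm$ that separate the two groups of rules on $\Delta_{\epsilon'}(S_\pm)$. Choose $G$ with restrictions $H_\pm$ and with $Gx^*=\pi^*$. The last equation can be arranged by adjusting one column indexed by $F$. Let $\delta$ be given by Lemma 1(a) for $K=\Delta_{\epsilon'}(S_+)$.

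Follow the solution of $\Lambda A+G$ from $x^*$, and put $\sigma=\Lambda w\cdot(x-x^*)$. Payoffs are $Gx+\sigma d$, and $\dot\sigma=\Lambda w\cdot V$. Fix $\sigma_1>4\|G\|$, to be chosen before $\Lambda$. By (6), $w\cdot V(x,Gx+\sigma d)$ has a positive lower bound for $x$ near $x^*$ and $\sigma\in[0,\sigma_1]$, and $V$ is bounded there. So $\sigma$ reaches $\sigma_1$ in time $O(1/\Lambda)$, with $x=x^*+O(1/\Lambda)$.

While $\sigma\ge\sigma_1$, each action in $S_+$ beats each action outside it by at least $\sigma_1/2$, and each action in $F$ beats each action in $S_-$. The total share $Y$ of $S_+$ therefore satisfies
$$\dot Y\ge c(\sigma_1/2)^p\,Y(1-Y),\qquad Y\ge\iota/2 .$$
Only flows within $F$ can now lower $w\cdot x$, so
$$w\cdot V\ge W\dot Y-2WC|F|(2\|G\|)^p(1-Y).$$
For large $\sigma_1$ this is positive. Hence $\sigma$ stays above $\sigma_1$, and $Y$ reaches $1-\delta$ within a further time $O(\sigma_1^{-p})$.

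During that time, an action in $S_+$ loses agents only to other actions in $S_+$, at a relative rate of at most $C|S_+|(2\|G\|)^p$. For large $\sigma_1$ and then large $\Lambda$, its share stays above $\epsilon'$. By Lemma 1(a), the solution converges to the equilibrium that $H_+$ assigns to the rule. ∎

We now build the funnel. Let $x^*$ be interior in $\Delta(S)$, and put $m=|S|$. For each $i\in S$ add a *parasite* $i'$, with share $y_i$. Add also a *clock* action $0$, with share $z$. We call the clock and the actions in $S$ *ordinary*. Given a large $B$ and a small $\kappa$, put
$$\theta=1+\max_i\frac1{x_i^*},\qquad L=\kappa^{-2},\qquad r_i=\frac{x_i}{x_i^*},\qquad u_i=\frac{y_i}\kappa,\qquad Z=Bz,$$
$$v_i=Z+r_i-\theta,\qquad e_i=v_i-u_i .$$
The *funnel game* has payoffs
$$\pi_i=Z-u_i=\theta-r_i+e_i,\qquad\pi_{i'}=Le_i,\qquad\pi_0=-1.\tag{7}$$
Note that $Z-\theta\le v_i\le Z-1$. On $\Delta(S)$, the actions in $S$ earn zero and all others earn less, so $S$ is a plateau.

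The idea is that each $u_i$ adjusts quickly to its target $v_i$. Action $i$ then earns about $\theta-r_i$, which penalizes the actions that are too common relative to $x^*$. When the clock runs down, all targets become negative and the parasites disappear for good.

**Lemma 3** *Fix $p,c,C$ and $\epsilon\in(0,1)$, and let $\eta>0$ be sufficiently small. For all sufficiently large $B$, and then all sufficiently small $\kappa$, every admissible path of the funnel game that starts with all shares at least $\epsilon$ approaches*
$$K_\eta=\{x\in\Delta(S):x_i\ge x_i^*-2\eta\text{ for all }i\}.$$

**Proof** Let $\ell$ solve $\dot\ell=c\ell(1-\ell)^p$ with $\ell(0)=\epsilon$, so that $\ell$ increases to one. Put
$$C_1=\frac{4Cm}{c\epsilon},\qquad C_2=Cm(\theta+1)^p.$$
Choose $t_1>0$, then $B$, then $t_2>t_1$, so that
$$\ell(t_1)>1-\eta,\qquad B\epsilon \exp(-C_2t_1)>(1+C_1)\theta,\qquad B(1-\ell(t_2))<\tfrac14.\tag{8}$$
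Put $T=t_2+1$.

The symbols $O$ and $o$ refer to $\kappa\to0$ with everything else fixed, uniformly over paths. A function is *negligible* on an interval if the integral of its absolute value there is $o(1)$. The letter $\omega$ denotes a nonnegative negligible function, which may change from line to line. Differential inequalities hold almost everywhere.

*Step 1: Little mass flows into the parasites.* Put $U=\sum_iu_i$ and $M=B+U$. All ordinary payoffs lie in $[-M,M]$. Let $P$ be the total flow from ordinary actions to parasites, let $Q$ be the total reverse flow, and put $\Phi(t)=\int_0^tP$.

We work first on the initial part of $[0,T]$ where $\Phi\le\epsilon$. There the ordinary actions have total share at least $\epsilon$, and $\int(P+Q)\le1+2\epsilon$. By (3), for each $i$,
$$P+Q\ge c\epsilon\kappa\,u_i\big[L|e_i|-M\big]_+^p.\tag{9}$$
Suppose $U\ge2mB$. Then $M\le2U$, and the index with the largest $u_i$ has $u_i\ge U/m$ and $|e_i|\ge U/(2m)$. For small $\kappa$, (9) gives $P+Q\ge c\epsilon\kappa(U/m)\big(LU/(4m)\big)^p$. Since $\kappa L^p\ge1/\kappa$, we obtain
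$$\int_{\{U\ge2mB\}}U^{p+1}\,dt=O(\kappa),\qquad\text{and hence}\qquad\int M^p\,dt=O(1).\tag{10}$$

Put $b_i=v_i+M/L$. Because $U\le1/\kappa$, we have $-\theta\le b_i\le B$ for small $\kappa$. Call parasite $i'$ *crowded* if $u_i>b_i$, that is, if its payoff is below $-M$. A crowded parasite receives flow only from other crowded parasites. An uncrowded parasite has share at most $\kappa B$ and earns at most $2M$ less than any ordinary action. Therefore
$$\sum_{i'\text{ uncrowded}}\dot y_i\ge P-O(\kappa M^p).$$
The function $H=\sum_i\min(u_i,b_i)$ is $O(1)$, and the last inequality gives
$$P\le\kappa\dot H+\kappa\sum_i|\dot b_i|+O(\kappa M^p).\tag{11}$$
Both $|\dot x_i|$ and $|\dot z|$ are at most $P+Q+O(M^p)$, and $|\dot M|/L=\kappa|P-Q|$. Thus $\int|\dot b_i|=O(1)$. Integrating (11) gives $\Phi=O(\kappa)$. So $\Phi$ never reaches $\epsilon$, and all these estimates hold on the whole of $[0,T]$.

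Let $t_0$ be the first time at which $U\le2mB$. By (10), both $t_0$ and $\int_0^{t_0}M^p$ are $O(\kappa)$. Every ordinary action therefore has share at least $\epsilon-O(\kappa)$ on $[0,t_0]$.

On $[t_0,T]$ we have $\kappa U\le2mB\kappa+\Phi$. So $U$, $M$ and $e_i$ are $O(1)$ there, and $\int_{t_0}^T(P+Q)=O(\kappa)$. Using (9) and the inequality $a\le1+a^p$ for $a\ge0$, we get
$$\int_{t_0}^Tu_i|e_i|\,dt=O(1/L).\tag{12}$$
Since $\big[u_i-[v_i]_+\big]_+^2\le u_i|e_i|$, it follows that
$$u_i\le[v_i]_++\omega\quad\text{on }[t_0,T].\tag{13}$$
On this interval $P$ and $Q$ are negligible. Ordinary payoffs are also bounded, so a negligible change in them makes a negligible change in the bounds (3) on flows between ordinary actions.

*Step 2: The clock runs down.* By (13) and $[v_i]_+\le Z$, each action in $S$ earns at least $-\omega$. The clock earns $-1$, and the parasites have total share $O(\kappa)$. Hence
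$$\dot z\le-cz(1-z)+\omega\quad\text{on }[t_0,T].\tag{14}$$
So $g=1-z$ satisfies $\dot g\ge cg(1-g)^p-\omega$ and $g(t_0)\ge\epsilon-o(1)$. Gronwall's inequality gives $1-z\ge\ell-o(1)$. By (8),
$$z\le\eta\ \text{ on }[t_1,T],\qquad Z<\tfrac14\ \text{ on }[t_2,T].\tag{15}$$

*Step 3: The state is driven close to $x^*$.* Put $r_-=\min_ir_i\le1$ and $D=\max_ir_i-r_-$, so that $D+\eta\le\theta$. Let $\tau$ be the first time at which
$$\min_iv_i\le C_1(D+\eta).$$
By (8), Step 1 and (15), we have $t_0<\tau\le t_2$.

We claim that $u_i\ge\eta$ on $[0,\tau]$. This holds initially. Suppose $u_i\le\eta$ at a time before $\tau$. Then $v_i>4\eta$ and $e_i\ge3v_i/4$. Ordinary payoffs are at most $B$, so for small $\kappa$ parasite $i'$ receives a flow of at least $c\epsilon y_i(Lv_i/4)^p$. It loses agents only to other parasites, and
$$e_j-e_i=r_j-r_i+u_i-u_j\le D+\eta .$$
Its outflow is therefore at most $Cm\,y_i\big(L(D+\eta)\big)^p$. By the choice of $C_1$, we have $\dot y_i\ge0$, which proves the claim.

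By (12), every $e_i$ is now negligible on $[t_0,\tau]$. On that interval (7) gives $\dot z\ge-C_2z-\omega$, so $z(t)\ge\epsilon\exp(-C_2t)-o(1)$. By (8), this forces $\tau>t_1$.

Let $i$ attain the minimum $r_-$. Up to negligible errors, action $i$ beats $j\in S$ by $r_j-r_-$, and it beats the clock by at least $2-r_-$. By (3) and Jensen's inequality,
$$\dot r_-\ge c\,r_-\Big(\sum_{j\in S}x_j(r_j-r_-)+z(2-r_-)\Big)^p-\omega .$$
By the Cauchy–Schwarz inequality,
$$\sum_{j\in S}x_jr_j\ge\Big(\sum_{j\in S}x_j\Big)^2\ge1-2z-2\kappa U.$$
Hence $\dot r_-\ge c\,r_-(1-r_-)^p-\omega$. As in Step 2, $r_-\ge\ell-o(1)$ on $[t_0,\tau]$. Since $\tau>t_1$,
$$x_i(\tau)\ge(1-\eta)x_i^*\quad\text{for all }i\in S.\tag{16}$$
These shares sum to at most one, so $x_i(\tau)\le x_i^*+\eta$, and thus $D(\tau)\le\theta\eta$. Writing $\mu=\max_iv_i$, we conclude that
$$\mu(\tau)\le C_3\eta,\qquad C_3=C_1(\theta+1)+\theta .$$

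*Step 4: The targets fall to zero before the state moves far.* Consider times in $[\tau,T]$ with $\mu\le1$, so that $Z\le\theta+1$. By (13), payoff differences within $S$ are at most $[\mu]_++\omega$. By (15), the clock has share at most $\eta$. Hence
$$|\dot r_i|\le C_4([\mu]_++\eta)+\omega,$$
where $C_4$, like $C_3$, is independent of $\eta$ and $B$.

If $\mu>0$ then $Z>1$, and (14) gives $\dot Z\le-c/2+\omega$. For small $\eta$, it follows that $\dot\mu\le-c/4+\omega$ whenever $0<\mu\le2C_3\eta$. So $\mu$ never reaches $2C_3\eta$ on $[\tau,T]$, and
$$[\mu(t)]_+\le\big[C_3\eta-c(t-\tau)/4\big]_++o(1),\qquad\int_\tau^T[\mu]_+\,dt\le\frac{2C_3^2\eta^2}{c}+o(1).$$
The outflow from an action in $S$ is at most $Cm[\mu]_++\omega$. For small $\eta$, its total loss on $[\tau,T]$ is therefore less than $\eta/2$.

*Step 5: The added actions die out.* On $[t_2,T]$ all the $v_i$ are negative. By (13), there is a time $t_3$ in this interval with $U(t_3)=o(1)$.

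As long as $Z\le1/2$ and $U\le1/2$, parasites earn at most $-L/2$, the clock earns $-1$, and actions in $S$ earn at least $-1/2$. Both $U$ and $z+\kappa U$ then decay exponentially, at rates bounded away from zero. In particular $Z\le1/4+B\kappa U(t_3)<1/2$, so these conditions hold for all $t\ge t_3$. Thus the path approaches $\Delta(S)$, and $\int_{t_3}^\infty U\,dt=o(1)$.

After $t_3$, an action in $S$ loses agents only to other actions in $S$, with outflow at most $CmU$. Together with (16) and Step 4, this gives $x_i(t)\ge x_i^*-2\eta$ for all $t\ge\tau$. ∎

The funnel lets one initial state decide the outcome for nearly all the others.

**Proposition 2** *Let $G$ be a game with $m$ actions. Suppose that each of finitely many comparison rules converges from an interior state $x^*$ to a strict equilibrium of $G$. For every $\epsilon>0$, the game $G$ extends to a game with $2m+1$ actions in which these equilibria remain strict, and in which each rule reaches its original equilibrium from every state in $\Delta_\epsilon$.*

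**Proof** Basins are open, so for small $\eta$ the set $K_\eta$ lies in the relevant basin under each rule. Choose $B$ and then $\kappa$ so that Lemma 3 applies to the constants of every rule, and let $A$ be the resulting funnel game. Extend $G$ by zeros and apply Lemma 1(b) to $\Lambda A+G$. The restriction of $A$ to the original actions is zero, so this game extends $G$. ∎

**Proof of Theorem 1** Put $N_k=(n+2)2^k-2n-3$ and use induction on $k$. A single rule is separable on $N_1=1$ action.

For $k\ge2$, choose two of the rules. There are a set $F$ with $|F|\le n$, an interior state $x^\circ$ and payoffs $\pi^\circ$ at which their velocities are not positive multiples of each other. Then $\pi^\circ$ is nonconstant. By (1), all $k$ velocities are nonzero there, and the two chosen velocities are linearly independent. The vectors $w$ that give these two velocities opposite signs form a nonempty open set. Choose such a $w$ orthogonal to none of the $k$ velocities.

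The signs divide the rules into nonempty groups of sizes $k_+$ and $k_-$. By induction these groups are separable, on action sets that we may rename to be disjoint from each other and from $F$. Lemma 2 gives a game and one interior state from which all $k$ rules reach distinct strict equilibria. This game does not depend on $\epsilon$. Proposition 2 then shows that the rules are separable on at most
$$2(n+N_{k_+}+N_{k_-})+1\le N_k$$
actions, where the inequality follows from $2^{k_+}+2^{k_-}\le2^{k-1}+2$. ∎

Proposition 1 and Theorem 1 together give the dichotomy.

**Corollary 1** *For two comparison rules, exactly one of the following holds.*

*(i) They are equivalent, and in every game their basins of attraction coincide in the interior of the simplex.*

*(ii) There is a fixed number of actions such that, for every $\epsilon>0$, some game of that size sends them to different strict equilibria from all but a fraction $\epsilon$ of initial states.*

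## 4 A Broader Family of Dynamics

Best response and BNN dynamics are not covered by Section 3. Under both, all actions that attract no new agents decline at the same relative rate. We use this property to split them off before the games of Section 3 take effect.

**Theorem 2** *(i) If finitely many comparison rules are separable on $S$, then these rules together with best response and BNN dynamics are separable on $|S|+3$ actions.*

*(ii) Three actions suffice to separate any comparison rule from best response dynamics, any comparison rule from BNN dynamics, or best response from BNN dynamics.*

We may assume $\epsilon<1/4$. Add to $S$ three actions $a,b,f$, with shares $\alpha,\beta,z$, and let $X$ be the total share of $S$. For small $\gamma\in(0,\epsilon/2)$, define a game $A$ by
$$\begin{gathered}\pi_i=0\ \ (i\in S),\qquad\pi_f=-1,\qquad\pi_b=\frac{2z}\epsilon-\gamma X+\gamma^2(\alpha+\beta),\\ \pi_a=\pi_b+h,\qquad h=\gamma^3(z-\gamma\beta+\gamma^2\alpha).\end{gathered}\tag{17}$$
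The set $S$ is a plateau, and $a$ and $b$ are strict equilibria. Also,
$$z\ge\epsilon X\quad\text{implies}\quad\pi_b\ge z/\epsilon+\gamma^2(\alpha+\beta).\tag{18}$$
We treat the three kinds of rule in turn.

**Lemma 4** *In $A$ and all nearby games, best response dynamics converge to $a$ from every state in $\Delta_\epsilon$.*

**Proof** Along the segment from the initial state to the vertex $a$, we have $z\ge\epsilon X$, $z\ge\epsilon\beta$ and $\alpha\ge\epsilon$. By (17) and (18), $\pi_b>0$ and $h\ge\gamma^5\epsilon$. So $a$ is the unique best response on the whole segment, by a uniform margin, and the same holds in nearby games. The solution is unique and follows the segment. ∎

**Lemma 5** *In $A$ and all nearby games, BNN dynamics converge to $b$ from every state in $\Delta_\epsilon$.*

**Proof** Consider the region where $z>0$, $z\ge\epsilon X$ and $\beta\ge\epsilon$. There (18) gives $\pi_a\ge\gamma^2\epsilon-\gamma^4>0$ and $\bar\pi\ge\beta\pi_b-z>0$. So in and near this region, only $a$ and $b$ can earn more than the average. Their excess payoffs are
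$$q_b=(X+z)\pi_b+z-\alpha h,\qquad q_a=q_b+h=(X+z)\pi_a+z+\beta h .$$
In the region $h\le\gamma^3z$, so $q_b\ge z/2$ and $q_a\le2q_b$. With $\lambda=[q_a]_++q_b$, we have
$$\dot X=-\lambda X,\qquad\dot z=-\lambda z,\qquad\dot\beta=q_b-\lambda\beta\ge q_b(1-3\beta).$$
The region is therefore forward invariant, and $\dot z\le-z^2/2$. So $z$ and $X$ tend to zero.

Since $\beta\ge\epsilon>2\gamma$, we have $\limsup\beta h<0$. Hence $q_a$ is eventually negative. From then on $\alpha/z$ is constant, so $\alpha\to0$ as well.

There is a fixed neighborhood of the vertex $b$ on which, in all games near $A$, every other action earns less than the average. Solutions in that neighborhood move straight to $b$. Compactness of $\Delta_\epsilon$ and continuous dependence extend the conclusion to nearby games. ∎

**Lemma 6** *Fix $p,c,C$. There is $\epsilon'>0$ such that, for all small $\gamma$, every admissible path of $A$ from $\Delta_\epsilon$ approaches $\Delta_{\epsilon'}(S)$.*

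**Proof** Action $f$ earns at least $1/2$ less than every other action. Hence $z(t)\le\exp(-\nu t)$, where $\nu=c2^{-p}\epsilon$. Also,
$$\max(\pi_a,\pi_b)\le\frac3\epsilon(z+\gamma^2)-\gamma X.\tag{19}$$
So an action in $S$ loses agents at a relative rate of at most $C'(z+\gamma^2)$, with $C'$ independent of $\gamma$.

Define $t_\gamma$ by $\exp(-\nu t_\gamma)=\gamma^2$. Then $\int_0^{t_\gamma}(z+\gamma^2)\,dt\le2/\nu$. At time $t_\gamma$, every action in $S$ therefore has share at least $\epsilon'=\epsilon\exp(-2C'/\nu)$.

Take $\gamma<\epsilon\epsilon'/12$. After $t_\gamma$, the right side of (19) is at most $-\gamma\epsilon'/2$ as long as $X\ge\epsilon'$. So no action in $S$ loses agents again, and the share outside $S$ decays exponentially. ∎

**Proof of Theorem 2** (i) Choose $\epsilon'$ and $\gamma$ so that Lemma 6 holds for all the given comparison rules. Let $G$ separate these rules on $\Delta_{\epsilon'}(S)$, and extend it by zeros. By Lemma 1(b), for large $\Lambda$ each of them converges in $\Lambda A+G$ to its own strict equilibrium in $S$, from every state in $\Delta_\epsilon$. Best response and BNN dynamics have the same orbits in $\Lambda A+G$ as in $A+G/\Lambda$. By Lemmas 4 and 5, they converge to $a$ and $b$ respectively.

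(ii) Take $|S|=1$ and delete $a$. With the actions in the order $S,b,f$, this leaves the game
$$\begin{pmatrix}0&0&0\\-\gamma&\gamma^2&2/\epsilon\\-1&-1&-1\end{pmatrix}.$$
The proofs of Lemmas 5 and 6 apply with $\alpha=0$ and the terms for $a$ omitted. So for small $\gamma$ the comparison rule selects the first action, and BNN dynamics select $b$. By (18), action $b$ is the unique best response along every segment from $\Delta_\epsilon$ to its vertex, so best response dynamics also select $b$.

For the remaining pair, keep $a,b,f$ and delete $S$. Lemmas 4 and 5 hold unchanged with $X=0$. ∎

## 5 Discussion

Among comparison rules, vanishing overlap does not require a qualitative difference in how agents learn. Replicator dynamics can be separated from rule (2) with $\phi(t)=[t]_+$ and any $\lambda>0$. They can also be separated from imitation with $\phi(t)=[t]_+^p$ for any $p>1$. Eleven actions suffice in both cases, however close $\lambda$ is to zero or $p$ is to one. Moreover, adding a constant to a column of the payoff matrix affects none of our rules, so the selected equilibria can be given any payoffs. None of the rules in a separable list can therefore be more efficient than another in all games.

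The exceptional set of initial states cannot be removed, because a strict equilibrium attracts a neighborhood of itself under every rule considered here.

The results have two main limits. First, the class of comparison rules leaves out rules whose switching rates saturate, rules that depend on payoff levels, and the logit, projection and imitate-the-best dynamics. In particular, our theorems do not contain Golman's (2011) result or the extension by Golman and Page to all one-sided payoff positive and threshold dynamics. Second, the games of Theorem 1 use more than three actions and payoffs of very different magnitudes. Separating $k$ rules requires at least $k$ actions, while our upper bound is exponential in $k$. We do not know the least number of actions needed, even for replicator and Smith dynamics.
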